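# Monotone Evolution of Halfspaces without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolvability, a hypothesis changes by random mutation and is selected on its empirical loss alone. Evolution is monotone if it converges from every starting hypothesis without losing fitness. Under arbitrary input distributions, the best known monotone algorithm for halfspaces needs resources polynomial in the inverse margin, which can be exponential in the dimension (Feldman, 2011). In this paper, we remove the margin assumption. We introduce a bounded score that measures the progress of a learning algorithm, and we expose it to selection through the randomization of the hypothesis. We prove three results.

1. Under the quadratic loss, all halfspaces on the Boolean cube evolve strictly monotonically, in polynomial time, under every distribution.
2. The same holds for every class efficiently learnable from statistical queries, if the mutator has an approximate counting oracle.
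3. Under a fixed samplable distribution, every such class evolves strictly monotonically in polynomial time for every loss, including the Boolean loss, if the representation class may depend on the accuracy.

**Keywords:** Evolvability, Monotonicity, Halfspaces, Statistical Queries, Forster Transform.

## 1. Introduction

Evolvability (Valiant, 2009) treats Darwinian evolution as a restricted form of learning. A mutator proposes variants of the current hypothesis without seeing any data, and selection keeps one of them according to its empirical loss. With a nonlinear loss, this process can simulate every statistical query (SQ) algorithm (Feldman, 2009). The simulation, however, loses fitness when it restarts. *Monotone* evolution forbids such losses from every starting point. It describes a population that adapts to a new environment without first becoming worse.

Feldman (2012) proved that every class that is SQ learnable over a fixed distribution evolves monotonically under the quadratic loss. He asked whether analogous results hold distribution-independently, and whether they extend to other losses. The strongest distribution-independent result since then covers halfspaces with an inverse polynomial margin (Feldman, 2011). It leaves out general halfspaces and even decision lists, which have exponentially small margin in every embedding (Buhrman et al., 2007; Sherstov, 2008). The SQ algorithms for general halfspaces use nested loops that repeatedly rescale the data. To make them monotone, one needs a single bounded objective that improves at every step, even when the stored state was built for an unrelated target.

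In this paper, we construct such objectives. We make three contributions.

- We give a polynomial-time, distribution-independent, strictly monotone evolution algorithm for all halfspaces. It also covers decision lists and polynomial threshold functions of constant degree.
- We show that, under a nonlinear loss, every efficiently SQ learnable class evolves strictly monotonically with polynomially many generations, mutants and examples. The only possible obstacle to a general answer to Feldman's first question is the running time of the mutator.
- We extend the fixed-distribution theorem to every loss, including Valiant's original Boolean loss, with a representation class that depends on the accuracy.

**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 defines the model. Section 5 turns scores into evolution algorithms. Section 6 constructs the score for halfspaces, and Section 7 treats general SQ learners. Section 8 concludes. All proofs are in Appendix A.

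**Notation.** The domain is $X=\{-1,1\}^n$. A *problem* $\mathcal P$ is a family of pairs $(f,D)$, where $f:X\to\{-1,1\}$ is a target and $D$ is a distribution on $X$. The distribution-independent problem for a class pairs each of its targets with every $D$. We write $\operatorname{err}(h)=\Pr_D[h\ne f]$, and $\operatorname{clip}_B$ for projection onto $[-B,B]$. Without loss of generality, the accuracy $\epsilon\le1/2$ is a power of two. Unless stated otherwise, "polynomial" means polynomial in $n$ and $1/\epsilon$. Constants may depend on the loss.

## 2. Main Theoretical Results

**Main Progress** We show that fitness can increase by an inverse polynomial amount in every generation until the accuracy is reached. This holds from every starting representation, with no assumption on the margin or the distribution.

**Main Assumption** We use the model of Feldman (2011, Section 2.4), in which hypotheses take values in $[-1,1]$ and may be randomized. The loss is charged on the realized prediction. Our constructions rely on this randomization, and we make no claim about deterministic hypotheses. Predicting $z$ on label $y$ costs $\ell(yz)$. Informally, $\ell$ is *nonlinear* if it is not equivalent to the Boolean loss, and *flat* if it is smooth with $\ell'(1)=0>\ell'(-1)$. The quadratic loss is both.

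**Main Technique** A representation contains a classifier and a search state. It usually predicts with the classifier. With a small probability, it makes a random prediction whose expected loss encodes a score of the search state. For halfspaces, the state consists of a predictor $\phi$ and a matrix $A$. Up to scaling and length penalties, the score of an example with feature vector $\bar x\in\{-1,1\}^d$ is

$$
(y-\phi(x))^2\left(1+\ln\frac{\|A\bar x\|^2+\gamma^2\|A\|_F^2}{\gamma^2d\,(\det A)^{2/d}}\right),\qquad \gamma=d^{-d}.
$$

If no row operation on $A$ lowers the score, then the examples, weighted by their squared errors, are nearly isotropic after normalization. In that case a step along one normalized coordinate improves $\phi$.

**Main Theorem 0.1** *For the quadratic loss, and for every flat loss, halfspaces over $\{-1,1\}^n$ are strictly monotonically evolvable distribution-independently. The mutator runs in polynomial time, one representation class serves all $\epsilon$, and $O(n^{12}/\epsilon^4)$ generations suffice. If the representation class may depend on $\epsilon$, the same holds for every nonlinear loss.*

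Nonlinearity is necessary, because halfspaces are not distribution-independently evolvable under the Boolean loss even without monotonicity (Feldman, 2008).

**Beyond halfspaces:** *Does every SQ algorithm admit such a score?* It does, although our general method for proposing improvements uses approximate counting.

**Main Theorem 0.2** *Every efficiently SQ learnable problem is strictly monotonically evolvable under every flat loss, by a mutator that runs in polynomial time with a $\Sigma_2^p$ oracle. If the representation class may depend on $\epsilon$, the same holds for every nonlinear loss.*

The oracle has no access to the target or the distribution, and hypotheses are evaluated without it. Consequently, refuting the distribution-independent analogue of Feldman's theorem in this model would prove $\mathsf P\ne\mathsf{NP}$.

**Main Theorem 0.3** *Let $D$ be samplable in polynomial time. Every class that is efficiently SQ learnable over $D$ is strictly monotonically evolvable over $D$ under every loss. The mutator runs in polynomial time, the hypotheses are randomized Boolean functions, and the representation class depends on $\epsilon$.*

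## 3. Related Work

We first discuss evolvability and then the learning techniques used in our scores.

### 3.1 Evolvability

**General transformations** Feldman (2008) identified evolvability under the Boolean loss with learning from correlational statistical queries. Feldman (2009) showed that nonlinear losses give the full SQ power of Kearns (1998). We use his observation that such losses reveal label-independent statistics. Kanade et al. (2010) made the Boolean simulation *quasi-monotone*, which permits a small loss of fitness. Their hypothesis mixes a stored classifier with a low-weight simulation, and we adopt this design. Their simulation restarts periodically, whereas our search state changes only when its score improves.

**Monotone evolution** Early monotone algorithms treated conjunctions and decision lists under the uniform distribution (Valiant, 2009; Michael, 2012), and homogeneous halfspaces under spherically symmetric or product normal distributions (Kanade et al., 2010). The closest results to ours are those of Feldman (2011, 2012), stated in Theorem 3. From them we take the clipped additive update and the simulation of an SQ learner on answers computed from the current hypothesis.

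### 3.2 Statistical Query Learning

**Rescaling** Blum et al. (1998) and Dunagan and Vempala (2008) learn halfspaces without a margin by transforming the data. Radial isotropic position is associated with Tyler (1987), Barthe (1998) and Forster (2002), and Diakonikolas et al. (2021) applied it to learning halfspaces. The logarithmic factor in our score is a regularized form of Tyler's objective. Our contribution is to multiply it by the squared error, so that rescaling and boosting descend on one bounded objective from any state.

**Distribution estimates** Feldman (2017) characterizes SQ complexity by running multiplicative weights on a reference distribution. Section 7.1 combines this method with the classical logarithmic scoring rule.

## 4. Monotone Evolvability

This section defines the model and reduces monotone evolution to a statement about one mutation.

### 4.1 Losses

**Definition 1** *A loss is a function $\ell:[-1,1]\to[0,1]$ with $\ell(1)=0$ and $\ell(-1)=1$, whose value at each fixed rational is computable to $b$ bits in time polynomial in $b$. It is* nonlinear *if $\ell(z_0)+\ell(-z_0)\ne1$ for some rational $z_0$. It is* flat *if it is twice continuously differentiable and $\ell'(1)=0>\ell'(-1)$.*

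The quadratic loss is $\ell(z)=(1-z)^2/4$. Every flat loss is nonlinear, since $\ell(1-a)+\ell(-1+a)<1$ for small $a>0$. A loss that is not nonlinear satisfies $\ell(yz)=(1-yz')/2$ with $z'=1-2\ell(z)$. It is therefore the linear loss after a relabeling of predictions, which is equivalent to the Boolean loss (Feldman, 2009).

### 4.2 Evolution Algorithm

An evolution algorithm consists of a representation class $\mathcal R$ and a mutator. Each $r\in\mathcal R$ describes a randomized hypothesis with rational values in $[-1,1]$. Its risk is

$$R(r)=\mathbb E\,\ell(f(x)r(x)),$$

where the expectation is over $x\sim D$ and the coins of $r$. The usual performance measure is $1-2R(r)$.

The mutator maps $(r,\epsilon)$ to a random member of $\mathcal R$. Mutation and evaluation take time polynomial in $n$, $1/\epsilon$ and the length $|r|$. In all our algorithms, the lengths during a run are polynomial in $n$, $1/\epsilon$ and the initial length. The class $\mathcal R$ is independent of $\epsilon$ unless we say otherwise.

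**Selection** We use the standard rule SelNB, with pool size $p$, sample size $s$ and tolerance $t$. It draws $p$ mutants of $r$. For $r$ and each distinct mutant, it computes an empirical risk $\widehat R$ from $s$ examples. A mutant $r'$ is *beneficial* if $\widehat R(r')\le\widehat R(r)-t$, and *neutral* if $|\widehat R(r')-\widehat R(r)|<t$. The survivor is drawn from the beneficial mutants, or from the neutral ones if none is beneficial, in proportion to multiplicity. If neither kind is present, the run fails.

**Definition 2** *A problem $\mathcal P$ is* strictly monotonically evolvable *if there are an evolution algorithm and polynomially bounded $p,s,1/t,G$ with the following property. For every $(f,D)\in\mathcal P$, every $\epsilon$ and every $r_0\in\mathcal R$, with probability at least $1-\epsilon$ the survivors $r_1,\dots,r_G$ exist and satisfy*

1. *$R(r_i)\le R(r_{i-1})$ for all $i$;*
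2. *$R(r_i)\le R(r_{i-1})-1/G$ whenever $R(r_{i-1})>\epsilon$.*

These conditions force $R(r_G)\le\epsilon$. After rescaling $\epsilon$, they imply both the monotonicity of Feldman (2011) and the strict monotonicity of Kanade et al. (2010).

### 4.3 Learning Guarantees

A problem is *efficiently SQ learnable* if a randomized polynomial-time learner does the following. It asks $q$ queries $g:X\times\{-1,1\}\to\{-1,1\}$, given as circuits, and outputs a Boolean circuit. An answer is *valid* if it is within $\tau$ of $\mathbb E_Dg(x,f(x))$, where $1/\tau$ is polynomial. Against every oracle that gives valid answers, the output has error at most $\epsilon$ with probability at least $1/2$. We take $\tau\le\epsilon$ to be a power of two. We also clock the learner so that it asks exactly $q\ge1$ queries and outputs a circuit on any sequence of answers.

The previous guarantees are as follows. We state them only for comparison.

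**Theorem 3 (Feldman, 2011, 2012)** *Under the quadratic loss: 1) every class efficiently SQ learnable over a fixed samplable distribution is monotonically evolvable over it; 2) halfspaces with margin $\gamma$ are monotonically evolvable distribution-independently, with resources polynomial in $n$, $1/\epsilon$ and $1/\gamma$.*

The next lemma is a version of the reduction used by Feldman (2012) and Kanade et al. (2010, Lemma 5).

**Lemma 4** *Let $K$ be a polynomially bounded integer. Suppose that for every $(f,D)\in\mathcal P$ and every $r\in\mathcal R$ with $R(r)>\epsilon$, a mutator outputs $r'$ with $R(r')\le R(r)-1/K$ with probability at least $1/K$. Then $\mathcal P$ is strictly monotonically evolvable on $\mathcal R$ in $4K$ generations.*

## 5. Score-guided Evolution

Selection sees only the loss. We show that a nonlinear loss lets it see any bounded score as well.

### 5.1 Score Systems

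**Definition 5** *A* score system *for $\mathcal P$ has three components.*

1. *A nonempty set $\Theta$ of states, independent of $\epsilon$.*
2. *Scores $u_\theta:X\times\{-1,1\}\to[0,1]$ for $\theta\in\Theta$, computable to $b$ bits in time polynomial in $n$, $|\theta|$ and $b$. We write $U(\theta)=\mathbb E_Du_\theta(x,f(x))$.*
3. *A polynomially bounded $T=T(n,1/\epsilon)\ge1$ and a randomized polynomial-time* proposer, *which is run only when $T\le2^n$. On input $(\theta,\epsilon)$, it returns a Boolean circuit $h'$ and a state $\theta'\in\Theta$ with $|\theta'|\le|\theta|+\operatorname{poly}(n,1/\epsilon)$.*

*For every $(f,D)\in\mathcal P$ and $\theta\in\Theta$, the proposer must satisfy, with probability at least $1/T$,*

$$U(\theta')\le U(\theta)-1/T\qquad\text{or}\qquad\operatorname{err}(h')\le\epsilon.\tag{1}$$

The proposer sees no data. Condition (1) is required at every state, including states reached under other targets.

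### 5.2 Representation Model

**Lemma 6** *For every nonlinear loss there are constants $b_0$ and $\kappa>0$ such that each state $\theta$ of a score system has an efficiently evaluable randomized hypothesis $Z_\theta$ with*

$$\big|\mathbb E\,\ell(yZ_\theta(x))-b_0-\kappa u_\theta(x,y)\big|\le\kappa2^{-n-2}\qquad\text{for all }x,y.$$

We call $Z_\theta$ the *probe*. A representation is a triple $(h,\theta,a)$, where $h$ is a Boolean circuit and the *level* $a$ is a power of two. On input $x$, it predicts

$$
\begin{cases}
Z_\theta(x)&\text{with probability }a^2,\\
(1-\chi a)h(x)&\text{otherwise.}
\end{cases}\tag{2}
$$

Let $c$ be a small constant power of two, fixed in the proof, and put $a^*=c\epsilon$. For a flat loss, we set $\chi=1$ and allow all levels $a\le c$. For a general nonlinear loss, we set $\chi=0$ and allow only $a=a^*$.

### 5.3 Scores Give Monotone Evolution

**Algorithm 1: Mutation of $(h,\theta,a)$ at accuracy $\epsilon$**

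1. With probability $1/3$, return $(h,\theta,a^*)$.
2. Otherwise, if $T(n,4/\epsilon)>2^n$, negate $h$ at one uniformly random point and return the resulting triple.
3. Otherwise, run the proposer on $(\theta,\epsilon/4)$ to obtain $h'$ and $\theta'$. Return $(h,\theta',a)$ or $(h',\theta,a^*)$ with equal probability.

**Theorem 7** *Suppose that $\mathcal P$ has a score system. For every flat loss, $\mathcal P$ is strictly monotonically evolvable in $O(T(n,4/\epsilon)/\epsilon^2)$ generations. For every nonlinear loss, the same holds with a representation class that depends on $\epsilon$.*

Flatness handles a start whose probe is too faint for selection to notice. Shrinking the predictions of an inaccurate classifier by $a$ gains order $a\epsilon$, which pays for a probe of weight $a^2$.

## 6. Evolution of Halfspaces

Let $x\mapsto\bar x\in\{-1,1\}^d$ be a polynomial-time feature map with $d\ge2$. We consider all targets $f(x)=\operatorname{sign}(w\cdot\bar x)$ with $w\cdot\bar x\ne0$ on $X$, under all distributions. The choice $\bar x=(x,1)$ gives all halfspaces, including decision lists. Monomial features give polynomial threshold functions of constant degree. Put

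$$\gamma=d^{-d},\qquad \sigma=\frac1{4d^2},\qquad M=32d^6,\qquad\Psi=25d^4.$$

**Rescaling** Let $E_{ij}$ be the $d\times d$ matrix with a single $1$ in position $(i,j)$. A *word* $A$ is a product of at most $M$ factors $I\pm\sigma E_{ij}$, where $i=j$ is allowed. It is stored as a list of factors, whose number is $|A|$. Its determinant is positive. Define

$$Q_A(x)=\|A\bar x\|^2+\gamma^2\|A\|_F^2,\qquad N_A(x)=\frac{A(\bar x\bar x^\top+\gamma^2I)A^\top}{Q_A(x)},$$

$$\psi_A(x)=1+\ln\frac{Q_A(x)}{\gamma^2d\,(\det A)^{2/d}}+\sigma^2|A|.$$

The matrix $N_A(x)$ is positive semidefinite with trace one. The term $\gamma^2\|A\|_F^2$ keeps $\psi_A$ bounded below even when the data lie in a subspace.

**Lemma 8** *For every word $A$ and every $x$:*

1. *$1+\sigma^2|A|\le\psi_A(x)\le\Psi$, and the empty word has $\psi_I(x)\le2d^2$.*
2. *If $|A|<M$ and $A'=(I+\xi\sigma E_{ij})A$ with $\xi\in\{-1,1\}$, then*

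$$\psi_{A'}(x)-\psi_A(x)\le2\xi\sigma\,\big(N_A(x)-I/d\big)_{ij}+3\sigma^2.\tag{3}$$

**Prediction** Let $\nu_A(x)$ be the least integer power of two that is at least $\sqrt{Q_A(x)}$. The normalized feature vector $F_A(x)=A\bar x/\nu_A(x)$ is rational and has norm at most one.

A *program* $\pi$ is a list of triples $(\eta_k,i_k,A_k)$, each consisting of a rational, a coordinate and a word, such that $V(\pi):=\sum_k\eta_k^2\le3$. It computes a function $\phi_\pi$ by starting at zero and applying, in order,

$$\phi(x)\leftarrow\operatorname{clip}_1\big(\phi(x)+\eta_kF_{A_k}(x)_{i_k}\big).$$

A state is a pair $\theta=(\pi,A)$, and its score is

$$u_\theta(x,y)=\frac{(y-\phi_\pi(x))^2\,\psi_A(x)+\Psi V(\pi)}{7\Psi}\in[0,1].\tag{4}$$

**Algorithm 2: Proposer for halfspaces**

Set $\eta=\epsilon/(32d^2\Psi)$ and $h'=\operatorname{sign}\phi_\pi$, with $\operatorname{sign}0=1$. Obtain $\theta'$ by one of the following $2d^2+2d+2$ moves, chosen uniformly.

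1. Empty the program $\pi$.
2. Empty the word $A$.
3. Multiply $A$ on the left by some $I\pm\sigma E_{ij}$.
4. Append some $(\pm\eta,i,A)$ to $\pi$.

A move that would violate $|A|\le M$ or $V(\pi)\le3$ leaves the state unchanged.

**Theorem 9** *For every target, distribution and state $\theta=(\pi,A)$, either $\operatorname{err}(\operatorname{sign}\phi_\pi)\le\epsilon$, or some move of Algorithm 2 lowers $U$ by at least $\eta^2/4$. Hence (4) and Algorithm 2 form a score system with $T=4/\eta^2=O(d^{12}/\epsilon^2)$.*

Theorems 7 and 9 give Main Theorem 0.1. The two length penalties make it profitable to erase a full memory. At a fixed accuracy, the program never holds more than $3/\eta^2$ newly added triples, however long the process runs and however often the target changes.

## 7. Evolution of Statistical Query Learners

We now start from an arbitrary SQ learner. We first treat an unknown distribution under a nonlinear loss, and then a known distribution under any loss.

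### 7.1 An Unknown Distribution

Let $H=3n+5$. A state is a circuit $\theta:X\times\{-1,1\}\to[-H,0]$ with dyadic values such that

$$\sum_{x,y}e^{\theta(x,y)}\le1.\tag{5}$$

Its score is $u_\theta=-\theta/H$. Let $P_\theta$ be the distribution proportional to $e^\theta$.

**Proposal** The proposer runs the learner, answering each query $g$ with a dyadic number $\alpha_g$ within $\tau/4$ of $\mathbb E_{P_\theta}g$. It takes $h'$ to be the learner's output. It then picks one query $g$ and a sign $\xi$ uniformly, and returns

$$\theta'=\max\Big\{-H,\ \theta+\frac\tau4\Big(\xi(g-\alpha_g)-\frac{3\tau}4\Big)\Big\}.\tag{6}$$

**Theorem 10** *This is a score system with $T=4q+16H/\tau^2$, except that its proposer uses a $\Sigma_2^p$ oracle to compute the answers $\alpha_g$.*

Theorem 7 uses the proposer as a black box, so Theorems 7 and 10 give Main Theorem 0.2.

### 7.2 A Known Distribution

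Under the Boolean loss, fitness is linear in the mean prediction, and Lemma 6 is unavailable. We obtain a quadratic score by reducing the weight of the stored classifier in proportion to the squared norm of the search state.

Inner products and norms in this subsection are those of $L_2(D)$. Fix a learner with accuracy $\epsilon/4$, and put $B=4/\tau$ and $\lambda=\epsilon/(4B^2)$.

**Prediction** A representation is a pair of circuits $h:X\to\{-1,0,1\}$ and $v:X\to[-B,B]$, where $v$ has dyadic values. On input $x$, it draws $x'\sim D$ with its own coins and predicts a random sign with mean

$$\big(1-\lambda B-\lambda v(x')^2/2\big)h(x)+\lambda v(x)\in[-1,1].\tag{7}$$

**Mutation** The mutator picks $\hat\rho$ uniformly from the multiples of $\tau^2/16$ in $[0,1]$ and runs the learner. It writes each query as $g(x,y)=g_0(x)+yg_1(x)$, where $g_0$ and $g_1$ take values in $\{-1,0,1\}$. It answers with a sample estimate of $\mathbb E_D[g_0+\hat\rho vg_1]$. It uses polynomially many samples, so that all estimates are within $\tau/4$ with probability at least $3/4$.

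It then picks $\zeta$ uniformly from the $2q+1$ functions consisting of the learner's output and all the $\pm g_1$. It returns $(\zeta,v)$ or $(h,\operatorname{clip}_B(v+\tau\zeta/2))$ with equal probability.

**Theorem 11** *If $R(h,v)>\epsilon$, this mutator lowers the risk by at least $\lambda\tau^2/16$ with probability $\Omega(\tau^2/q)$.*

All predictions are signs, so the risk is the same under every loss. Lemma 4 and Theorem 11 give Main Theorem 0.3.

## 8. Conclusion

With randomized hypotheses, monotone evolution does not need a margin. Halfspaces evolve strictly monotonically under every distribution, because rescaling and boosting can share one bounded score. General SQ learners also admit such scores. Our general results have two limitations: the distribution-independent mutator uses approximate counting, and the Boolean-loss construction uses a representation class that depends on the accuracy. The theorem for halfspaces under the quadratic loss has neither.

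## Appendix A. Proof

### Proof of Lemma 4

Set $G=4K$, $t=1/(2K)$ and $\delta=\epsilon/(3G)$. Modify the mutator so that it returns its input with probability $1-\delta$ and otherwise acts as before. Take

$$p=\Big\lceil\frac K\delta\ln\frac1\delta\Big\rceil,\qquad s=\Big\lceil\frac8{t^2}\ln\frac{2(p+1)}\delta\Big\rceil.$$

Condition on the parent $r$ of a generation. Each of the following events has probability at most $\delta$.

1. Some empirical risk is off by more than $t/4$. This follows from Hoeffding's inequality and a union bound.
2. We have $R(r)>\epsilon$, but no mutant improves the risk by at least $1/K$. The probability is at most $(1-\delta/K)^p$.
3. No mutant is beneficial, and $r$ is not the survivor. Every copy of $r$ is neutral. Given the pool and the estimates, the probability of this event is therefore at most the fraction of the pool that differs from $r$. That fraction has expectation at most $\delta$.

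With probability at least $1-3G\delta=1-\epsilon$, none of these events occurs in $G$ generations. Then every beneficial mutant improves the true risk by at least $t/2=1/G$. If $R(r)>\epsilon$, some mutant improves it by at least $2t$ and is therefore beneficial. If no mutant is beneficial, the representation is unchanged. ∎

### Proof of Lemma 6

Associate with a random prediction its pair of expected losses on the labels $1$ and $-1$. The predictions $1$ and $-1$ give $(0,1)$ and $(1,0)$. A uniformly random sign times $z_0$ gives $(c_0,c_0)$, where $c_0=(\ell(z_0)+\ell(-z_0))/2\ne1/2$.

These three points span a nondegenerate triangle whose interior meets the diagonal. The triangle therefore contains a square $[b_0,b_0+\kappa]^2$ with $\kappa>0$. On input $x$, mix the three predictions according to the barycentric coordinates of

$$\big(b_0+\kappa u_\theta(x,1),\ b_0+\kappa u_\theta(x,-1)\big).$$

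These coordinates are fixed affine functions of the two scores. Approximating them by a probability vector with $n+O(1)$ bits per entry gives the stated error. ∎

### Proof of Theorem 7

Let $r=(h,\theta,a)$ and $e=\operatorname{err}(h)$. By (2),

$$R(r)=(1-a^2)\big[e\,\ell(-1+\chi a)+(1-e)\,\ell(1-\chi a)\big]+a^2R(Z_\theta).\tag{8}$$

Put $k=-\ell'(-1)>0$ if $\chi=1$, and $k=0$ if $\chi=0$. By (8), together with Taylor's theorem when $\chi=1$, there is a constant $C\ge1$ such that

$$|R(r)-(1-ka)e|\le Ca^2\qquad\text{for all }a\le1/2.\tag{9}$$

Choose the power of two $c$ so small that $Cc\le1/4$, that $16Cc\le k$ if $\chi=1$, and that

$$(1-a^2)\big(\ell(-1+\chi a)-\ell(1-\chi a)\big)\ge1/2\qquad\text{for all }a\le c.\tag{10}$$

By (9), every classifier $\tilde h$ satisfies

$$\operatorname{err}(\tilde h)\le\epsilon/4\quad\Longrightarrow\quad R(\tilde h,\theta,a^*)\le\epsilon/2.\tag{11}$$

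Suppose that $R(r)>\epsilon$, and write $T=T(n,4/\epsilon)$.

*Case 1: $a<a^*$.* Then $\chi=1$ and $a\le a^*/2$. By (9), $e\ge R(r)-Ca^2\ge\epsilon/2$. Step 1 of Algorithm 1 lowers the risk by at least

$$k(a^*-a)e-2C(a^*)^2\ \ge\ \frac{ka^*\epsilon}4-2Cc\,a^*\epsilon\ \ge\ \frac{kc\,\epsilon^2}8.$$

*Case 2: $a\ge a^*$ and $T>2^n$.* If $e\le\epsilon/4$, Step 1 gains at least $\epsilon/2$ by (11). Otherwise some misclassified point has mass at least $\epsilon2^{-n}/4$. Step 2 corrects it with probability at least $2/(3T)$. By (8) and (10), the gain is at least $\epsilon/(8T)$.

*Case 3: $a\ge a^*$ and $T\le2^n$.* With probability at least $1/(3T)$, Step 3 is reached, condition (1) holds at accuracy $\epsilon/4$, and the corresponding triple is returned. If $\operatorname{err}(h')\le\epsilon/4$, the triple $(h',\theta,a^*)$ gains at least $\epsilon/2$ by (11). If $U(\theta')\le U(\theta)-1/T$, then by (8) and Lemma 6 the triple $(h,\theta',a)$ gains at least

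$$a^2\kappa\big(1/T-2^{-n-1}\big)\ge\frac{\kappa c^2\epsilon^2}{2T}.$$

Thus Lemma 4 applies with $K=O(T/\epsilon^2)$.

In each generation, the state grows by at most a polynomial number of bits. The classifier is kept, changed at one point, or replaced by a circuit computed in polynomial time from the state. All lengths therefore remain polynomial in $n$, $1/\epsilon$ and $|r_0|$. ∎

### Proof of Lemma 8

The arithmetic–geometric mean inequality for the squared singular values gives $\|A\|_F^2\ge d(\det A)^{2/d}$. This proves the lower bound on $\psi_A$. Since $\|\bar x\|^2=d$,

$$\psi_I(x)=1+\ln(1+d^{2d})\le2+2d\ln d\le2d^2.$$

For part 2, write $N=N_A(x)$. Then

$$\frac{Q_{A'}(x)}{Q_A(x)}=\operatorname{tr}\big((I+\xi\sigma E_{ij})N(I+\xi\sigma E_{ji})\big)=1+2\xi\sigma N_{ij}+\sigma^2N_{jj}.$$

The logarithm of this ratio is at most $2\xi\sigma N_{ij}+\sigma^2$. Also $\det A'/\det A=1+\xi\sigma I_{ij}$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $d\ge2$, we get

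$$-\frac2d\ln\frac{\det A'}{\det A}\le-\frac{2\xi\sigma}dI_{ij}+\sigma^2.$$

The length penalty adds another $\sigma^2$, which proves (3).

Every entry of $N-I/d$ has absolute value at most one. By (3), each factor therefore raises $\psi$ by at most $2\sigma+3\sigma^2\le3\sigma$. Hence $\psi_A\le2d^2+3\sigma M=2d^2+24d^4\le\Psi$. ∎

### Proof of Theorem 9

We first recall the standard bound on weights. Perturb a weight vector $w_0$ of the target so that $w_0\cdot z\ne0$ on all of $\{-1,1\}^d$, without changing $f$. The polyhedron

$$\{w:\operatorname{sign}(w_0\cdot z)\,w\cdot z\ge1\text{ for all }z\in\{-1,1\}^d\}$$

is nonempty and contains no line, so it has a vertex $w$. Cramer's rule and Hadamard's inequality give $|w_i|\le d^{d/2}$. Thus $\|w\|\le d^d$, and

$$f(x)\,w\cdot\bar x\ge\gamma\|w\|\qquad\text{for all }x.\tag{12}$$

Write $\phi=\phi_\pi$, $\omega=(f-\phi)^2$ and $W=\mathbb E_D\,\omega$. Since $\operatorname{err}(\operatorname{sign}\phi)\le W$, we may assume that $W>\epsilon$. We show that some move lowers

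$$S:=7\Psi\,U(\theta)=\mathbb E_D[\omega\psi_A]+\Psi V(\pi)$$

by at least $2\Psi\eta^2$. Note that $2\Psi\eta^2=\epsilon^2/(512d^4\Psi)\le\epsilon\sigma^2$. In each case below, we assume that the earlier cases do not apply.

*Case 1: $V(\pi)\ge2$.* Here $S\ge2\Psi$. After the program is emptied, $S=\mathbb E_D\psi_A\le\Psi$.

*Case 2: $|A|=M$.* By Lemma 8, $\psi_A\ge1+\sigma^2M=1+2d^2\ge1+\psi_I$ pointwise. Emptying the word lowers $S$ by at least $W$.

In the remaining cases all moves are legal. Put $\bar N=\mathbb E_D[\omega N_A]/W$.

*Case 3: some entry of $\bar N-I/d$ has absolute value at least $2\sigma$.* Apply (3) to that entry, choosing $\xi$ with the opposite sign. Multiplying by $\omega$ and averaging shows that $S$ changes by at most $W(-4\sigma^2+3\sigma^2)\le-\epsilon\sigma^2$.

*Case 4: all entries of $\bar N-I/d$ have absolute value below $2\sigma$.* Its operator norm is then at most $2\sigma d=1/(2d)$, so $\bar N\succeq I/(2d)$. Define

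$$v=\frac{A^{-\top}w}{\|A^{-\top}w\|},\qquad m(x)=\frac{f(x)\,v\cdot A\bar x}{\sqrt{Q_A(x)}}.$$

By (12) and the Cauchy–Schwarz inequality, $0\le m(x)\le1$. Again by (12),

$$v^\top N_A(x)v=\frac{(w\cdot\bar x)^2+\gamma^2\|w\|^2}{\|A^{-\top}w\|^2\,Q_A(x)}\le2m(x)^2\le2m(x).$$

Consequently,

$$\mathbb E_D[\omega m]\ge\frac W2\,v^\top\bar Nv\ge\frac W{4d}.$$

Since $|\phi|\le1$, we have $f-\phi=f\,|f-\phi|$ and $|f-\phi|\ge\omega/2$. Moreover, $\psi_A\ge1$ and $f\,v\cdot F_A\ge m/2\ge0$. These inequalities hold pointwise, so

$$\mathbb E_D\big[\psi_A(f-\phi)\,v\cdot F_A\big]\ge\frac14\mathbb E_D[\omega m]\ge\frac\epsilon{16d}.$$

As $\|v\|_1\le d$, there are a coordinate $i$ and a sign $\xi$ such that $\zeta(x)=\xi F_A(x)_i$ satisfies

$$\mathbb E_D[\psi_A(f-\phi)\zeta]\ge\frac\epsilon{16d^2}=2\Psi\eta.$$

Append $(\xi\eta,i,A)$ to the program, and let $\phi'$ be the new predictor. Clipping cannot increase the distance to $f(x)\in\{-1,1\}$, so

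$$(f-\phi')^2\le\omega-2\eta(f-\phi)\zeta+\eta^2.$$

The penalty grows by $\Psi\eta^2$. Hence $S$ changes by at most $-4\Psi\eta^2+\Psi\eta^2+\Psi\eta^2=-2\Psi\eta^2$.

In every case, $U$ falls by at least $2\eta^2/7\ge\eta^2/4$. The number of moves is at most $4/\eta^2$, which gives (1). Words have polynomial length and rational entries of polynomial bit size. Programs are evaluated exactly in rational arithmetic, and the logarithm in $\psi_A$ can be approximated in polynomial time. This verifies the remaining conditions of Definition 5. ∎

### A Simulation Lemma

**Lemma 12** *Run an SQ learner on arbitrary, possibly randomized, answers that do not depend on its future coins. With probability at least $1/2$, either some answer is invalid or the output meets the learner's accuracy.*

*Proof.* Consider the oracle that forwards each proposed answer if it is valid, and otherwise gives the true expectation. The learner succeeds against it with probability at least $1/2$. Couple the two runs by using the same coins. They coincide unless an answer in the original run is invalid. ∎

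### Proof of Theorem 10

The constant function $-H$ is a state. We show that (6) is always a state, whatever the target. Let $\tilde\theta$ be the second argument of the maximum in (6). By (5) and Hoeffding's lemma,

$$\sum_{x,y}e^{\tilde\theta(x,y)}\le\exp\Big(\frac\tau4\Big(\frac\tau4-\frac{3\tau}4\Big)+\frac{\tau^2}{32}\Big)=e^{-3\tau^2/32}\le1-\frac{\tau^2}{16}.$$

The proposer runs only when $T\le2^n$, so $\tau\ge2^{-n}$. Taking the maximum with $-H$ adds at most

$$2^{n+1}e^{-H}\le2^{-2n-4}\le\tau^2/16$$

to the sum. Thus $\theta'$ satisfies (5), which also forces $\theta'\le0$. Its circuit extends that of $\theta$ by polynomially many gates.

By Lemma 12, with probability at least $1/2$, either $\operatorname{err}(h')\le\epsilon$ or there are a query $g$ and a sign $\xi$ with

$$\xi\big(\mathbb E_Dg(x,f(x))-\alpha_g\big)>\tau.$$

In the second case, that pair is chosen with probability at least $1/(2q)$. Since $\theta'\ge\tilde\theta$, it gives

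$$\mathbb E_D\,\theta'(x,f(x))\ge\mathbb E_D\,\theta(x,f(x))+\tau^2/16.$$

So $U$ falls by at least $\tau^2/(16H)$, and (1) holds.

It remains to compute the answers. We have $\mathbb E_{P_\theta}g=(S_+-S_-)/(S_++S_-)$, where $S_\pm$ is the sum of $e^\theta$ over $\{g=\pm1\}$. Every term is at least $e^{-H}$, and $\tau\ge2^{-n}$. Rounding the terms to $O(n)$ bits therefore changes each sum by a relative error of at most $\tau/100$. After scaling, the rounded sums are $\#\mathsf P$ functions.

Stockmeyer (1985) proved that every $\#\mathsf P$ function can be approximated to any inverse polynomial relative error in deterministic polynomial time with a $\Sigma_2^p$ oracle. Applying this with relative error $\tau/100$, and rounding the resulting ratio, gives $\alpha_g$. ∎

### Proof of Theorem 11

Put $\rho=\langle f,h\rangle$ and $\beta=1-\lambda B-\lambda\|v\|^2/2$. Then $\beta\in[1-\epsilon/4,1]$. By (7), the mean prediction is $\phi=\beta h+\lambda v$, so

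$$1-2R(h,v)=\beta\rho+\lambda\langle f,v\rangle=(1-\lambda B)\rho+\lambda J(v),\qquad J(v):=\langle f,v\rangle-\frac\rho2\|v\|^2.\tag{13}$$

Since $|\phi-h|\le\epsilon/4+\lambda B\le\epsilon/2$, the assumption $R(h,v)>\epsilon$ gives $\rho<1-3\epsilon/2$.

If $\rho<\tau/4$, condition on $\hat\rho=0$. Otherwise condition on a grid value with $|\hat\rho-\rho|\le\tau^2/16$. This choice has probability $\Omega(\tau^2)$. By Lemma 12 and the accuracy of the estimates, with probability at least $1/4$ either the learner's output $h'$ has error at most $\epsilon/4$, or some $\zeta=\pm g_1$ satisfies

$$\langle f-\hat\rho v,\zeta\rangle>3\tau/4.\tag{14}$$

*Case 1: $h'$ is accurate.* Then $\langle f,h'\rangle\ge1-\epsilon/2>\rho+\epsilon$. Replacing $h$ by $h'$ raises (13) by at least $\beta\epsilon$.

*Case 2: (14) holds and $\rho<\tau/4$.* Then $\langle f,\zeta\rangle>\rho+\tau/2$. Replacing $h$ by $\zeta$ raises (13) by at least $\beta\tau/2$.

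*Case 3: (14) holds and $\rho\ge\tau/4$.* Since $|\hat\rho-\rho|B\le\tau/4$, we have $\langle f-\rho v,\zeta\rangle\ge\tau/2$. Hence

$$J(v+\tau\zeta/2)-J(v)=\frac\tau2\langle f-\rho v,\zeta\rangle-\frac{\rho\tau^2}8\|\zeta\|^2\ge\frac{\tau^2}8.$$

Completing the square gives $J(v)=\frac1{2\rho}-\frac\rho2\|v-f/\rho\|^2$. Since $|f/\rho|\le B$, clipping to $[-B,B]$ cannot decrease $J$. The update of $v$ therefore raises (13) by at least $\lambda\tau^2/8$.

In every case, one of the $2(2q+1)$ equally likely outputs lowers the risk by at least $\lambda\tau^2/16$. Each mutation adds polynomially many gates to $v$ or replaces $h$ by a circuit of polynomial size. ∎
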